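# Limit theorems for probability multimeasures: an elementary proof, with a correction for sampled linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Torre and Mendivil extended the strong law of large numbers, the Glivenko–Cantelli theorem and the central limit theorem to probability multimeasures with compact convex values in $\mathbb R^d$. We prove all three under the original moment assumptions, without citing any limit theorem for random sets or for sums in Banach spaces. The first two follow from standard finite approximations. The main simplification is in the central limit theorem, where one averaging argument and the inequality $e^w\le 1+w+w^2$ for $|w|\le1$ replace symmetrization, metric entropy and chaining. We also show that their stability theorem for sampled linear programs is false as stated, and we prove a corrected version for integrable coefficients and a compact feasible set.

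**Keywords:** probability multimeasure; strong law of large numbers; central limit theorem; stochastic linear optimization

## 1. Stochastic linear optimization and sampling

A linear program with random objective $\sum_j\alpha_j(\omega)x_j$, such as the return of a portfolio, is often treated by replacing each coefficient with its mean. To allow for imprecise probabilities, La Torre and Mendivil (2018) take this mean with respect to a probability multimeasure $\phi$. The coefficients $\mathbb E_\phi(\alpha_j)$ are then convex sets, which must be estimated from samples.

Their main result on estimation has three parts, which are their Theorems 2.6, 2.8 and 2.9. These are a strong law for integrable variables, a Glivenko–Cantelli theorem, and a central limit theorem for nonnegative square-integrable variables. We reprove them as Theorems 2.4, 2.5 and 2.7, the last without the sign restriction.

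The original treatment relies on the set-valued Radon–Nikodym theorem of Hiai (1978), the strong law of Artstein and Vitale (1975), and the central limit theorem for random sets. The last is the deepest of these. Its proofs (Weil, 1982; Giné *et al*, 1983; see also Pichler, 2017, Section 5) check an entropy condition and invoke a central limit theorem for Lipschitz random functions, due to Jain and Marcus (1975). The usual proof of that theorem combines symmetrization, a subgaussian inequality and chaining.

Our proof of the central limit theorem has two steps. A triangle inequality bounds the Hölder constant of a function by an average of its difference quotients. For the sampling error, each difference quotient is a sum of independent real variables, and so it can be estimated directly.

The devices themselves are classical. Lemma 2.6 is a special case of the fractional Morrey inequality (Garsia *et al*, 1970; Di Nezza *et al*, 2012, Section 8), and such inequalities have long been used for tightness (Stroock and Varadhan, 1979). We prove it by absorbing a seminorm, as is done in elliptic estimates (for example, Simon, 1997). The exponential bound is the one behind Bernstein-type inequalities. Our contribution is to combine them into a short proof that needs only second moments, and we know of no earlier proof along these lines. We claim no new idea for the two almost sure laws. Their proofs are the bracketing argument of Blum (1955) and DeHardt (1971), and La Torre and Mendivil already use a finite net for their Theorem 2.8.

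Section 2 proves the limit theorems. Section 3 applies the strong law to the optimization problem, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Probability multimeasures and their limit theorems

Besides basic convexity and scalar measure theory, we use only the following textbook results (see Kallenberg, 2002):

- the strong law for i.i.d. integrable real variables;
- the central limit theorem for i.i.d. square-integrable vectors in $\mathbb R^k$;
- the Arzelà–Ascoli theorem;
- Prokhorov's theorem, in this form: if $T$ is a compact metric space, a tight sequence of random elements of $C(T)$ whose finite-dimensional distributions converge is convergent in distribution.

### 2.1. Compact convex sets

Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$, with Minkowski addition, and put $\operatorname{spt}(p,C)=\max_{c\in C}p\cdot c$. The map $C\mapsto\operatorname{spt}(\cdot,C)$ is a bijection from $\mathcal K$ onto the finite sublinear functions on $\mathbb R^d$. It preserves sums and nonnegative multiples, and inclusion corresponds to pointwise inequality (Schneider, 2014, Section 1.7).

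Fix a norm on $\mathbb R^d$ with closed unit ball $\mathbb B$. The dual norm $\|p\|_*=\operatorname{spt}(p,\mathbb B)$ has closed unit ball $D$ and unit sphere $\mathbb S^*$. Let $\lambda$ be the uniform probability measure on $D$. Writing $\|C\|=\max_{c\in C}\|c\|$ and $d_H$ for the Hausdorff distance, we have

$$
\begin{aligned}
d_H(C,C')&=\sup_{p\in\mathbb S^*}|\operatorname{spt}(p,C)-\operatorname{spt}(p,C')|,\\
|\operatorname{spt}(p,C)-\operatorname{spt}(q,C)|&\le\|C\|\,\|p-q\|_* .
\end{aligned}\tag{2.1}
$$

### 2.2. Multimeasures and densities

**Definition 2.1** A *probability multimeasure* on a measurable space $(\Omega,\mathcal A)$ is a countably additive map $\phi:\mathcal A\to\mathcal K$ with $\phi(\emptyset)=\{0\}$, $\phi(\Omega)=\mathbb B$, and $0\in\phi(A)$ for every $A$.

We fix such a $\phi$. Each $\phi^p(A)=\operatorname{spt}(p,\phi(A))$ is a finite nonnegative measure. The *variation* of $\phi$ is the measure $|\phi|(A)=\sup\sum_i\|\phi(A_i)\|$, the supremum being over finite measurable partitions of $A$. Put $M=|\phi|(\Omega)\ge1$.

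Samples are defined through a density of $\phi$. Its existence is classical (Artstein, 1972; Hiai, 1978), and La Torre *et al* (2026, Section 2) give a related description by directional densities. We include the standard construction so that no set-valued theorem is assumed.

**Proposition 2.2** *The number $M$ is finite. With $\mu=|\phi|/M$, there is a map $f:\Omega\to\mathcal K$, unique $\mu$-almost everywhere, such that $\|f\|\le M$ and $\operatorname{spt}(p,f(\cdot))$ is a $\mu$-density of $\phi^p$ for every $p$.*

*Proof* If the convex hull of a finite set $T$ contains $D$, then $\|\phi(A)\|\le\sum_{p\in T}\phi^p(A)$. Hence $M<\infty$.

For $p\in\mathbb Q^d$, the measure $\phi^p\le M\|p\|_*\,\mu$ has a density $g_p$. Outside a single null set,

$$0\le g_p\le M\|p\|_*,\qquad g_{p+q}\le g_p+g_q,\qquad g_{tp}=tg_p$$

for all rational $p,q$ and rational $t\ge0$, since the measures satisfy the corresponding relations. Redefine every $g_p$ as $0$ on that set.

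Now $|g_p-g_q|\le M\|p-q\|_*$, so $p\mapsto g_p(\omega)$ extends continuously to a sublinear function on $\mathbb R^d$. Let $f(\omega)$ be the set with this support function. Bounded convergence gives the density property for all $p$. Uniqueness holds because rational directions determine a member of $\mathcal K$. □

### 2.3. Expectations and samples

For a $\mu$-integrable random variable $X:\Omega\to\mathbb R$, the expectation $\mathbb E_\phi(X)\in\mathcal K$ is given by

$$\operatorname{spt}(p,\mathbb E_\phi(X))=\int X^+\,d\phi^p+\int X^-\,d\phi^{-p}.$$

**Definition 2.3** An *i.i.d. sample from* $(X,\phi)$ is a sequence $X(\omega_i)f(\omega_i)$, where $\omega_1,\omega_2,\dots$ are independent with law $\mu$. Its mean is

$$S_n=\frac1n\sum_{i\le n}X(\omega_i)f(\omega_i).$$

For a real function $u$, write $Pu=\int u\,d\mu$ and $P_nu=\frac1n\sum_{i\le n}u(\omega_i)$. The symbols $\Pr$ and $\mathbb E$ refer to the sequence $(\omega_i)$. Set $L=M|X|$ and

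$$h_p=\operatorname{spt}(p,Xf)=X^+\operatorname{spt}(p,f)+X^-\operatorname{spt}(-p,f).$$

Then $Ph_p=\operatorname{spt}(p,\mathbb E_\phi(X))$ and $P_nh_p=\operatorname{spt}(p,S_n)$. By (2.1),

$$d_H(S_n,\mathbb E_\phi(X))=\sup_{p\in\mathbb S^*}|(P_n-P)h_p|,\qquad |h_p-h_q|\le L\|p-q\|_*,\qquad h_0=0.\tag{2.2}$$

### 2.4. Statistical properties

#### 2.4.1. The strong law of large numbers

**Theorem 2.4** (Strong law) *If $P|X|<\infty$, then $d_H(S_n,\mathbb E_\phi(X))\to0$ almost surely.*

*Proof* Let $N$ be a finite $\varepsilon$-net of $\mathbb S^*$. By (2.2),

$$d_H(S_n,\mathbb E_\phi(X))\le\max_{q\in N}|(P_n-P)h_q|+\varepsilon(P_nL+PL).$$

By the scalar strong law, the right side tends almost surely to $2\varepsilon PL$. Let $\varepsilon\to0$ along a sequence. □

#### 2.4.2. Distribution multifunctions and the Glivenko–Cantelli theorem

The cumulative distribution multifunction of $X$ and its empirical version are

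$$\Phi(z)=\phi(X\le z),\qquad \Phi_n(z)=\frac1n\sum_{i\le n}\mathbf 1_{\{X(\omega_i)\le z\}}f(\omega_i).$$

The inequality in this indicator is misprinted in formula (2.8) of La Torre and Mendivil (2018).

**Theorem 2.5** (Glivenko–Cantelli) *For every real random variable $X$, almost surely $\sup_{z\in\mathbb R}d_H(\Phi_n(z),\Phi(z))\to0$.*

*Proof* Put $u_{p,z}=\operatorname{spt}(p,f)\mathbf 1_{\{X\le z\}}$, so that $P_nu_{p,z}=\operatorname{spt}(p,\Phi_n(z))$ and $Pu_{p,z}=\operatorname{spt}(p,\Phi(z))$. Take $N$ as above. Using quantiles, choose $-\infty=z_0<\dots<z_k=\infty$ with $\mu(z_j<X<z_{j+1})\le\varepsilon$ for all $j<k$.

If $p\in\mathbb S^*$ is within $\varepsilon$ of $q\in N$ and $z_j\le z<z_{j+1}$, then

$$|u_{p,z}-u_{q,z_j}|\le r_j:=M\bigl(\varepsilon+\mathbf 1_{\{z_j<X<z_{j+1}\}}\bigr).$$

Consequently,

$$\sup_z d_H(\Phi_n(z),\Phi(z))\le\max_{q\in N,\;j<k}\bigl\{|(P_n-P)u_{q,z_j}|+P_nr_j+Pr_j\bigr\}.$$

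Almost surely the right side has a limit of at most $4M\varepsilon$. Let $\varepsilon\to0$ along a sequence. □

#### 2.4.3. The central limit theorem

For a Lipschitz function $g:D\to\mathbb R$ and $x\ne y$, define

$$\Delta g(x,y)=\frac{g(x)-g(y)}{\|x-y\|_*},\qquad [g]=\Bigl(\iint|\Delta g(x,y)|^{4d}\,d\lambda(x)\,d\lambda(y)\Bigr)^{1/(4d)}.$$

**Lemma 2.6** *If $g:D\to\mathbb R$ is Lipschitz, then $|g(p)-g(q)|\le14\,[g]\,\|p-q\|_*^{1/2}$ for all $p,q\in D$.*

*Proof* Let $H$ be the least constant with $|g(p)-g(q)|\le H\|p-q\|_*^{1/2}$ on $D$. It is finite because $g$ is Lipschitz and $D$ is bounded.

Given $p\ne q$, put $\delta=\|p-q\|_*\le2$ and $t=\delta/32$. The balls $U=(1-t)p+tD$ and $V=(1-t)q+tD$ lie in $D$, within distance $\delta/16$ of $p$ and $q$ respectively. The set $U\times V$ has measure $t^{2d}$, so it contains a pair $(x,y)$ with $|\Delta g(x,y)|\le t^{-1/2}[g]$. Passing from $p$ to $q$ through $x$ and $y$ gives

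$$|g(p)-g(q)|\le2H\sqrt{\frac{\delta}{16}}+\frac{9\delta}{8}\sqrt{\frac{32}{\delta}}\,[g]\le\Bigl(\frac H2+7[g]\Bigr)\sqrt\delta .$$

Thus $H\le H/2+7[g]$, and so $H\le14[g]$. □

**Theorem 2.7** (Central limit theorem) *If $PX^2<\infty$, then*

$$\sqrt n\,d_H(S_n,\mathbb E_\phi(X))\longrightarrow\sup_{p\in\mathbb S^*}|\xi(p)|\quad\text{in distribution},$$

*where $\xi$ is a centered Gaussian random element of $C(\mathbb S^*)$ with covariance*

$$\Gamma(p,q)=P(h_ph_q)-Ph_p\,Ph_q .$$

*Proof* By (2.2), the random function $G_n(p)=\sqrt n\,(P_n-P)h_p$ is Lipschitz on $D$ and vanishes at $0$. We show that $(G_n)$ is tight in $C(D)$.

Put $\Lambda=L+PL$. Given $0<\varepsilon<1$, choose $a>0$ with $P\Lambda^2\le\varepsilon a^2$. By Markov's inequality and a union bound, the event

$$B_n=\{\Lambda(\omega_i)\le a\sqrt n\ \text{ for all } i\le n\}$$

has probability at least $1-\varepsilon$. For fixed $x\ne y$ in $D$, write

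$$\frac{\Delta G_n(x,y)}{a}=\sum_{i\le n}W_i,\qquad W_i=\frac{(h_x-h_y)(\omega_i)-P(h_x-h_y)}{a\sqrt n\,\|x-y\|_*}.$$

The $W_i$ are independent and centered, and $|W_i|\le\Lambda(\omega_i)/(a\sqrt n)$. Hence $\mathbb EW_i^2\le1/n$, and $|W_i|\le1$ on $B_n$.

The polynomial $1+w+w^2$ is at least $e^w$ on $[-1,1]$, and it is positive on all of $\mathbb R$. Therefore

$$\mathbb E\bigl(\mathbf 1_{B_n}e^{\pm\Delta G_n(x,y)/a}\bigr)\le\mathbb E\prod_{i\le n}(1\pm W_i+W_i^2)\le\Bigl(1+\frac1n\Bigr)^n\le e .$$

Since $s^{4d}\le(4d)!\cosh s$, integration in $x$ and $y$ yields

$$\mathbb E\bigl(\mathbf 1_{B_n}[G_n]^{4d}\bigr)\le e\,(4d)!\,a^{4d}.$$

By Markov's inequality there is an $R$, independent of $n$, with $\Pr([G_n]>R)\le2\varepsilon$. By Lemma 2.6, with probability at least $1-2\varepsilon$ the function $G_n$ lies in

$$\bigl\{g\in C(D):\ g(0)=0,\ \ |g(p)-g(q)|\le14R\,\|p-q\|_*^{1/2}\text{ for all }p,q\bigr\}.$$

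This set is compact by the Arzelà–Ascoli theorem, which proves tightness.

The central limit theorem in $\mathbb R^k$ and Prokhorov's theorem now show that $G_n|_{\mathbb S^*}$ converges in distribution in $C(\mathbb S^*)$. The limit $\xi$ has centered Gaussian finite-dimensional distributions with covariance $\Gamma$. Every continuous linear functional on $C(\mathbb S^*)$ is integration against a finite signed measure, hence a pointwise limit of linear combinations of evaluations. Its value at $\xi$ is therefore also centered Gaussian. Finally, apply the continuous map $g\mapsto\sup_{\mathbb S^*}|g|$ and use (2.2). □

For $X\ge0$, the covariance can be written as

$$\Gamma(p,q)=\operatorname{spt}\bigl(p,\mathbb E_\phi(Xh_q)\bigr)-\operatorname{spt}(p,\mathbb E_\phi(X))\operatorname{spt}(q,\mathbb E_\phi(X)).$$

The formula printed by La Torre and Mendivil (2018) has $h_q$ in place of $Xh_q$. The factor $X$ is needed: without it, $X\equiv2$ and $\phi(A)=\mu(A)\mathbb B$ would give variance $-2$.

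## 3. The deterministic equivalent problem and its sampled version

Let $\alpha_1,\dots,\alpha_m$ be $\mu$-integrable, and let the feasible set $K=\{x\in\mathbb R^m:\mathbf Ax=b,\ x\ge0\}$ be nonempty and compact. Write $E_j=\mathbb E_\phi(\alpha_j)$, and let $E_j^n$ be the mean of the first $n$ terms of an i.i.d. sample from $(\alpha_j,\phi)$. The problems (DLP) and ($n$-DLP) maximize over $K$, respectively,

$$F(x)=\sum_jx_jE_j\qquad\text{and}\qquad F^n(x)=\sum_jx_jE_j^n .$$

**Definition 3.1** A point $x\in K$ is a *solution* of (DLP) if no $y\in K$ satisfies $F(x)\subsetneq F(y)$. It is a *weak solution* if no $y\in K$ satisfies $F(x)\subseteq\operatorname{int}F(y)$. The same terms apply to ($n$-DLP).

Theorem 3.6 of La Torre and Mendivil (2018) asserts that cluster points of solutions of ($n$-DLP) almost surely solve (DLP). Its proof deduces an inclusion of sets from an inequality of support functions in a single direction. Example 4.1 shows that the assertion itself fails.

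It can be repaired by weakening the conclusion or by restricting the choice of solutions. Both remedies are familiar in multiobjective optimization; see Bonnel and Collonge (2014) for sampled weak Pareto sets. For the second, put $v(C)=\int_D\operatorname{spt}(p,C)\,d\lambda(p)$.

**Theorem 3.2** *Under the assumptions of this section, the following hold almost surely.*

*(i) If $x^n$ solves ($n$-DLP) for each $n$, then every cluster point of $(x^n)$ is a weak solution of (DLP).*

*(ii) If $x^n$ maximizes $\sum_jv(E_j^n)x_j$ over $K$ for each $n$, then $x^n$ solves ($n$-DLP) and every cluster point of $(x^n)$ solves (DLP).*

*Proof* By Theorem 2.4, almost surely $E_j^n\to E_j$ for all $j$. Along any subsequence with $x^n\to\hat x$, we then have $F^n(x^n)\to F(\hat x)$ and $F^n(y)\to F(y)$ for every $y\in K$.

For (i), suppose that $F(\hat x)\subseteq\operatorname{int}F(y)$. Then $\operatorname{spt}(p,F(y))-\operatorname{spt}(p,F(\hat x))$ has a positive minimum on $\mathbb S^*$. By (2.1), $F^n(x^n)\subsetneq F^n(y)$ far along the subsequence, a contradiction.

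For (ii), note that $v$ is continuous, additive, positively homogeneous and strictly increasing under strict inclusion. Thus $x^n$ maximizes $v\circ F^n$ and solves ($n$-DLP). Passing to the limit in $v(F^n(x^n))\ge v(F^n(y))$ shows that $\hat x$ maximizes $v\circ F$, so it solves (DLP). □

## 4. A numerical example

**Example 4.1** Take $\Omega=\{1,2,3\}$, $\mathbb B=[-1,1]$, and

$$\phi(\{1\})=\phi(\{2\})=[0,\tfrac12],\qquad\phi(\{3\})=[-1,0].$$

Then $\mu=(\frac14,\frac14,\frac12)$, $f(1)=f(2)=[0,2]$ and $f(3)=[-2,0]$. Consider the returns $\alpha_1=\mathbf 1_{\{1\}}$ and $\alpha_2=\mathbf 1_{\{2,3\}}$, with constraints $x_1+x_2=1$ and $x\ge0$. We obtain $F(x)=[-x_2,\frac12]$, so $(0,1)$ is the only solution of (DLP).

Let $N_1$ count state 1 among the first $n$ draws for $\alpha_1$. Let $N_2$ and $N_3$ count states 2 and 3 among those for $\alpha_2$. The two sequences of draws may be identical or independent. In either case

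$$F^n(x)=\frac2n\bigl[-N_3x_2,\ N_1x_1+N_2x_2\bigr].$$

If $N_1>N_2$, choose $x^n=(1,0)$, the unique maximizer of the right endpoint. Otherwise choose $x^n=(0,1)$, whose interval contains all the others. Each $x^n$ solves ($n$-DLP).

The difference $N_1-N_2$ is a nondegenerate symmetric random walk with steps in $\{-1,0,1\}$, so almost surely it is positive infinitely often. Hence $(1,0)$ is almost surely a cluster point of $(x^n)$, although it does not solve (DLP).

## 5. Conclusions

The three limit theorems for probability multimeasures in $\mathbb R^d$ follow from finite-dimensional probability, compactness and the Lipschitz property of support functions. Under a second moment assumption, Lemma 2.6 and one product estimate give the tightness needed for the central limit theorem. For sampled linear programs, consistent estimates of the coefficients guarantee in general only weak optimality of cluster points. Selecting solutions by the linear program in Theorem 3.2(ii) guarantees optimality.
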